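# MINIMIZATION UNDER UNKNOWN SCALINGS WITH FINITELY MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a function of $n$ variables becomes convex after an unknown change of variables, taken from a known smooth family with $p$ parameters. For unconstrained problems with a bounded initial level set, this paper shows that $O(n(n+p)\log^2(\kappa/\varepsilon))$ exact function and gradient evaluations find the minimum to within $\varepsilon$. Here $\kappa$ bounds the distortion and derivatives of the family and the slope of the convex function. For $p\ge n\ge3$, some families require $\Omega(np)$ evaluations with $\kappa$ and $1/\varepsilon$ polynomial in $np$, so the bound is optimal to within logarithmic factors. The general algorithm may use exponentially many arithmetic operations. Under corresponding regularity assumptions, polynomially many operations on real numbers suffice in two cases: the change of variables is a matrix collinear map, or the function decreases exponentially along an unknown polynomial vector field of fixed degree with polynomially bounded coefficients.

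## 1. Introduction

Variable metric algorithms learn an affine change of variables while they minimize. Davidon [3] gave the name *scaling* to any smooth map that turns the objective function into a quadratic with unit Hessian. He noted that Morse's lemma supplies one near each nondegenerate minimizer, and showed how to update scalings from the collinear family $w\mapsto x_0+Jw/(1+h^Tw)$. Collinear maps take lines to lines, so they cannot straighten a curved valley. Which larger families can an optimizer exploit, and at what cost?

This paper answers that question for evaluation counts. It allows every smooth family with finitely many parameters, and lets the scaled function be an unknown convex function, possibly nonsmooth. Throughout, evaluations are exact, the problem is unconstrained, and the initial level set is bounded. The constant $\kappa$, defined in § 2, bounds slopes, second derivatives and distortion. The main results are:

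1) For any known $p$-parameter family of scalings, $O(n(n+p)\log^2(\kappa/\varepsilon))$ evaluations find an $\varepsilon$-minimizer. The family need not be a group or have any algebraic structure. No polynomial bound on arithmetic is claimed in this generality.

2) For $n\ge3$ and $p\ge2$, some $p$-parameter families require $\Omega(np)$ evaluations. This holds for randomized algorithms, with the convex function known, and with $\kappa$ and $1/\varepsilon$ polynomial in $np$. Thus the first bound is optimal to within logarithmic factors when $p\ge n$.

3) If a $\kappa$-regular function decreases exponentially along some member of a known $p$ dimensional *linear* space of vector fields, with size and Lipschitz constant bounded by a multiple of $\kappa$, then $O(p\log^2(p\kappa/\varepsilon))$ evaluations suffice.

4) The number of real arithmetic operations in 3) is polynomial for polynomial fields of fixed degree with polynomially bounded coefficients. It is also polynomial for the matrix collinear scalings $(Ax+A')(Cx+C')^{-1}$, and for these it depends only on the logarithm of the distortion.

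The published bounds that I know for general unknown scalings are polynomial in $1/\varepsilon$ and in the distortion [5], [6]. They are compared with the present ones in § 7.

The algorithms do not try to identify the scaling. Each scaling defines a vector field along which the objective function decreases. An algorithm follows a field that represents all the candidates still under consideration. If this does not lead to a minimizer, bisection on function values locates a gradient that refutes a definite fraction of the candidates.

Section 2 fixes the terms. Section 3 gives the bisection, and §§ 4 and 5 apply it to arbitrary and to linear families. Section 6 proves the lower bound and can be read directly after § 2.

Euclidean and Frobenius norms are written $|\cdot|$, and operator norms $\|\cdot\|$. The Jacobian of $T$ is $DT$. Constants implied by $O(\cdot)$ are absolute. Operation counts refer to exact real arithmetic, with comparisons and square roots.

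## 2. Definitions and explications

$B$ is the closed unit ball in $\mathbb R^n$;
$\varepsilon\in(0,\frac12]$ is the required accuracy; and
$\kappa\ge4$ is a known bound.

An *objective function* is a function $f$ on an open set $X$ containing the starting point $0$, together with a vector $g(x)$ at each $x\in X$, called its gradient. Outside $X$ an evaluation returns $+\infty$. Write

$$f_*=\inf f,\qquad K=\{x: f(x)\le f(0)\},\qquad U=K+\kappa^{-1}B.$$

An *$\varepsilon$-minimizer* is a point where $f\le f_*+\varepsilon$. An objective function is:

*normalized* iff $f(0)-f_*\le1$ and $K\subseteq\frac12B$;

*$\kappa$-regular* iff it is normalized, $U\subseteq X$, and

$$|g(x)|\le\kappa,\qquad f(y)\ge f(x)+g(x)^T(y-x)-\kappa|y-x|^2\tag{2.1}$$

whenever $y\in K$ and $|x-y|\le1/\kappa$; and

*convex under* a smooth map $T$ iff $f=F\circ T$ for a convex $F$, and $g(x)=DT(x)^Tq(x)$ for a subgradient $q(x)$ of $F$ at $T(x)$.

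The map $T$ runs in the opposite direction to the scalings of [3], but it is called a scaling here.

A *field* is a map $\xi:B\to\mathbb R^n$. It is a *descent field* for $f$ iff

$$g(x)^T\xi(x)\le f_*-f(x)\quad\text{for all }x\in U.\tag{2.2}$$

A *$p$-parameter family of scalings with constant $\kappa$* consists of $C^2$ maps $T_\theta:B\to\mathbb R^n$, $\theta\in[0,1]^p$, with two properties. First, $|T_\theta|$, $\|DT_\theta\|$, $\|(DT_\theta)^{-1}\|$ and $\|D^2T_\theta\|$ are at most $\kappa$ on $B$. Second, $T_\theta(x)$ and $DT_\theta(x)$ are $\kappa$-Lipschitz in $\theta$ for the maximum norm.

An objective function *belongs* to the family iff it is normalized, $X$ is the interior of $B$, and it is convex under some $T_\theta$ with $|q|\le\kappa$. An algorithm knows the family, but neither $\theta$ nor $F$.

These definitions have the following consequences.

1) *Normalization.* Known bounds on the radius of $K$ and on $f(0)-f_*$ can be reduced to $\frac12$ and $1$ by changing units. This changes only $\kappa$ and $\varepsilon$, by polynomial factors in those bounds. A $\kappa$-regular function remains regular when $\kappa$ is increased.

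2) *Euler fields.* Let $f$ be convex under $T$, let $x_*$ minimize $f$, and set $w_*=T(x_*)$. Any field satisfying

$$DT(x)\,\xi(x)=w_*-T(x)\tag{2.3}$$

on $U$ is a descent field, since $g^T\xi=q^T(w_*-T(x))\le F(w_*)-F(T(x))$. Call it an *Euler field*.

3) *Regularity.* A function belonging to a family with constant $\kappa$ is $\kappa^2$-regular. Indeed $|g|\le\kappa^2$, and

$$f(y)\ge f(x)+q^T(T(y)-T(x))\ge f(x)+g^T(y-x)-\tfrac12\kappa^2|y-x|^2.$$

The function is continuous and $K$ is compact, so it has a minimizer.

4) *Straight descent.* A convex function has the descent field $x_*-x$. A function homogeneous of degree $\nu>0$ about its minimizer, as in [8], has the descent field $(x_*-x)/\nu$. These fields span a space of dimension $n+1$.

5) *Polynomial scalings.* If $T$ and its inverse $S$ are polynomial maps, the Euler field $DS(T(x))(w_*-T(x))$ is a polynomial of degree at most $\deg S\cdot\deg T$. For example, Rosenbrock's function is convex under $T(x)=(x_1,x_2-x_1^2)$, whose Euler fields are

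$$(w_1-x_1,\;\;w_2-x_2+2w_1x_1-x_1^2).$$

6) *Matrix collinear scalings.* Let the variable $x$ be an $a\times b$ matrix. An invertible matrix $P$ of order $a+b$ defines

$$T(x)=(P_{11}x+P_{12})(P_{21}x+P_{22})^{-1}\tag{2.4}$$

wherever the inverse exists. This is the action of $P$ on the column space of $\binom{x}{I}$. For $b=1$ it is a collinear map; for $a,b\ge2$ it need not preserve lines. Differentiating the action of $e^{tM}$ at $t=0$ gives the field

$$\xi_M(x)=M_{11}x+M_{12}-x(M_{21}x+M_{22}),\tag{2.5}$$

which is linear in $M$. Put

$$M_0=\begin{pmatrix}-I&w_*\\0&0\end{pmatrix},\qquad M=P^{-1}M_0P.\tag{2.6}$$

Then $Pe^{tM}=e^{tM_0}P$ and $\xi_{M_0}(w)=w_*-w$. Differentiating at $t=0$ shows that $\xi_M$ satisfies (2.3).

7) *Causal matrices.* Assign a time to each of the $a+b$ indices in 6). Call a matrix *causal* iff an entry vanishes whenever its row has an earlier time than its column. Products and inverses of causal matrices are causal. Hence 6) remains valid when $x$ ranges over the causal matrices and $P$ is causal, and then $M$ is causal. When all times are equal, every matrix is causal.

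## 3. Curvilinear searches

Set

$$h=\frac{\varepsilon}{100\kappa^3},\qquad N=\lceil h^{-1}\ln(4/\varepsilon)\rceil,\qquad\delta=\frac{\varepsilon}{16\kappa}.$$

A *path* is a sequence $x_0=0,x_1,\dots,x_N$ whose terms are points of $\mathbb R^n$ or the symbol $\infty$, with $f(\infty)=+\infty$. It must satisfy one condition: if $j<N$ and $|x_j|\le\frac12$, then

$$x_{j+1}=x_j+hv_j\quad\text{with}\quad|v_j|\le\kappa.$$

A path can be very long, but the objective function is evaluated at only a few of its terms.

**ALGORITHM 1.**

*Input:* A path and a $\kappa$-regular objective function, with $f(0)$ already evaluated.

*Step* 1. Evaluate $f(x_N)$. Set

$$t=\min\{f(0),f(x_N)\}-\tfrac12\varepsilon,\qquad\phi_j=t+(1-h)^j(f(0)-t).$$

Call the index $j$ *low* iff $f(x_j)\le\phi_j$.

*Comment.* The index $0$ is low. Since $0<f(0)-t\le\frac54$ and $(1-h)^N\le\varepsilon/4$, we have $\phi_N<t+\frac12\varepsilon\le f(x_N)$. So $N$ is not low.

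*Step* 2. Starting from the pair $0,N$, bisect while keeping the left index low and the right index not low. Stop at a pair $j,j+1$.

*Comment.* Since $\phi_j\le f(0)$, the point $x_j$ lies in $K$. Hence $v_j$ is defined, and $x_{j+1}\in U$ because $h\kappa\le1/\kappa$.

*Step* 3. Evaluate $g=g(x_{j+1})$. Return $x_j$, $v_j$ and $g$.

Call one execution of this algorithm a *search*.

**THEOREM 1.** *A search uses one gradient and $O(\log(\kappa/\varepsilon))$ function values. Either one of $0$ and $x_N$ is an $\varepsilon$-minimizer, or*

$$g^T(v_j-\xi(x_j))>\varepsilon/4\tag{3.1}$$

*for every $\kappa$-Lipschitz descent field $\xi$.*

*Proof.* The search uses at most $1+\lceil\log_2N\rceil$ values. Suppose that neither $0$ nor $x_N$ is an $\varepsilon$-minimizer. Then $t>f_*+\frac12\varepsilon$, and so $f(0)-t\le1$.

Write $x=x_{j+1}$ and apply (2.1) with $y=x_j$. Since $j$ is low and $j+1$ is not,

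$$hg^Tv_j\ge f(x)-f(x_j)-\kappa^3h^2>\phi_{j+1}-\phi_j-\kappa^3h^2=-h(\phi_j-t)-\kappa^3h^2.$$

Also $\phi_j=\phi_{j+1}+h(\phi_j-t)<f(x)+h$. Combine these to get

$$g^Tv_j>t-f(x)-2\kappa^3h.$$

Subtract (2.2) at $x$ to get

$$g^T(v_j-\xi(x))>t-f_*-2\kappa^3h>\tfrac12\varepsilon-2\kappa^3h.$$

Replacing $\xi(x)$ by $\xi(x_j)$ changes the left side by at most $|g|\,\kappa\,h|v_j|\le\kappa^3h$. Since $3\kappa^3h<\varepsilon/4$, this proves (3.1). □

No convexity of $f$ along the path was used, and the velocities $v_j$ need not vary continuously.

## 4. Arbitrary families

Rado's centerpoint theorem [13] states that for any finite list of points in $\mathbb R^n$ there is a point $v$ of their convex hull with the following property: each closed half space containing $v$ contains at least the fraction $1/(n+1)$ of the list. The next algorithm moves with a centerpoint of the velocities proposed by the surviving candidates.

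**ALGORITHM 2.**

*Input:* A $\kappa$-regular objective function and a set $\mathcal F$ of $m$ fields, each bounded in norm by $\kappa$.

Repeat the following steps $\lfloor(n+1)\ln m\rfloor+1$ times, stopping early if $\mathcal F$ becomes empty.

*Step* 1. Define a path from $x_0=0$. If $|x_j|\le\frac12$, let $v_j$ be a centerpoint of the list $(\eta(x_j))_{\eta\in\mathcal F}$ and set $x_{j+1}=x_j+hv_j$. Otherwise set $x_{j+1}=\infty$.

*Comment.* This step makes no evaluations of $f$ or $g$.

*Step* 2. Search the path, obtaining $x_j$, $v_j$ and $g$.

*Step* 3. Remove from $\mathcal F$ each $\eta$ with $g^T\eta(x_j)\ge g^Tv_j$.

Return the evaluated point with the least function value.

**THEOREM 2.** *Suppose that a $\kappa$-regular $f$ has a $\kappa$-Lipschitz descent field which is within $\delta$ of some member of $\mathcal F$, uniformly on $B$. Then Algorithm 2 returns an $\varepsilon$-minimizer, using at most $(n+1)\ln m+1$ searches.*

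*Proof.* Let $\xi$ be the descent field and $\eta_*$ the nearby member. Suppose that no $\varepsilon$-minimizer is evaluated. Then (3.1) holds after every search, so

$$g^T(v_j-\eta_*(x_j))>\varepsilon/4-\kappa\delta>0.$$

Hence $\eta_*$ is never removed, and $g\ne0$.

The half space $\{v:g^Tv\ge g^Tv_j\}$ contains the centerpoint $v_j$. Therefore Step 3 removes at least the fraction $1/(n+1)$ of the surviving fields. After $s$ searches at most $me^{-s/(n+1)}$ survive. This is less than $1$ when $s>(n+1)\ln m$, a contradiction. □

**COROLLARY 1.** *For each $p$-parameter family of scalings with constant $\kappa$, there is a deterministic algorithm that finds an $\varepsilon$-minimizer of every function belonging to the family. It uses*

$$O\big(n(n+p)\log(\kappa/\varepsilon)\big)\ \text{gradients}\quad\text{and}\quad O\big(n(n+p)\log^2(\kappa/\varepsilon)\big)\ \text{function values}.$$

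*Proof.* For $\theta\in[0,1]^p$ and $|w|\le\kappa$, define

$$\xi_{\theta,w}(x)=DT_\theta(x)^{-1}(w-T_\theta(x)).$$

By 2) of § 2, one of these is a descent field. The matrix $DT_\theta(x)^{-1}$ is $\kappa^3$-Lipschitz in $x$ and in $\theta$, and $|w-T_\theta(x)|\le2\kappa$. So, with $\kappa'=3\kappa^4$, each $\xi_{\theta,w}(x)$ is bounded by $\kappa'$ and is $\kappa'$-Lipschitz in each of $x$, $\theta$ and $w$. By 3) of § 2, the objective function is $\kappa'$-regular.

Take nets of mesh $\varepsilon/(32\kappa'^2)$ in the cube of $\theta$ and in the ball of $w$. The corresponding fields approximate every $\xi_{\theta,w}$ to within $\varepsilon/(16\kappa')$. Their number $m$ satisfies $\ln m=O((n+p)\log(\kappa/\varepsilon))$. Apply Theorems 1 and 2 with $\kappa'$ in place of $\kappa$. □

For example, the corollary applies to polynomial scalings of any fixed degree, and to compositions of smooth invertible layers with $p$ weights in all, whenever they meet the bounds of § 2. The count remains polynomial when $\kappa$ is exponentially large in $n$ and $p$.

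## 5. Linear families

When the candidate fields form a linear space, (3.1) is a linear inequality in their coefficients. A single field from the space can then replace the centerpoints.

The following form of Vaidya's cutting plane theorem [17] will be used. Given $0<r<1$, his procedure proposes points $\theta\in\mathbb R^p$ one at a time, and receives a nonzero vector $u$ for each. After $O(p\log(2p/r))$ proposals, each costing $p^{O(1)}$ operations, no ball of radius $r$ inside $\{|\theta|\le2\}$ lies in all the half spaces $\{\theta':u^T\theta'\le u^T\theta\}$.

**ALGORITHM 3.**

*Input:* A $\kappa$-regular objective function, and a map $E:B\to\mathbb R^{n\times p}$ with $\|E(x)\|\le\kappa/4$.

Run Vaidya's procedure with $r=\varepsilon/(2\kappa^2)$, answering each proposal $\theta$ as follows.

*Step* 1. If $|\theta|>2$, answer $u=\theta$. Otherwise continue.

*Step* 2. Choose a path for which

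$$|v_j-E(x_j)\theta|\le\delta\quad\text{whenever }j<N\text{ and }|x_j|\le\tfrac12.\tag{5.1}$$

*Comment.* Condition (5.1) implies $|v_j|\le\kappa$. Euler's method gives such a path. The corollaries below give paths whose terms are cheaper to compute.

*Step* 3. Search the path and answer $u=E(x_j)^Tg$. If $u=0$, stop.

Return the evaluated point with the least function value.

**THEOREM 3.** *Suppose that a $\kappa$-regular $f$ has a $\kappa$-Lipschitz descent field $E(x)\theta_*$ with $|\theta_*|\le1$. Then Algorithm 3 returns an $\varepsilon$-minimizer after $O(p\log(p\kappa/\varepsilon))$ searches. Apart from computing $E$ and the path terms that the searches use, it takes $(np\log(\kappa/\varepsilon))^{O(1)}$ operations.*

*Proof.* Suppose that no $\varepsilon$-minimizer is evaluated. In Step 3, use (3.1) and (5.1) to get

$$u^T(\theta-\theta_*)>\varepsilon/4-\kappa\delta>\varepsilon/8.$$

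Thus $u\ne0$. Since $|u|\le\kappa^2/4$, every $\theta'$ within $r$ of $\theta_*$ satisfies $u^T\theta'<u^T\theta$. These points have $|\theta'|\le2$, so they also satisfy the inequalities from Step 1. The ball of radius $r$ about $\theta_*$ therefore lies in all the half spaces, contrary to Vaidya's theorem. □

**COROLLARY 2.** *Let a $\kappa$-regular $f$ have a polynomial descent field of degree at most $k$, whose coefficient vector has norm at most $\Lambda$, where $k$ and $\Lambda\ge1$ are known. Set*

$$p=n\binom{n+k}{k},\qquad L=\log(2^kp\kappa\Lambda/\varepsilon).$$

*Then an $\varepsilon$-minimizer can be found with $O(pL)$ gradients, $O(pL^2)$ function values, and $2^k\Lambda\,(pL)^{O(1)}$ operations.*

*Proof.* Let $E(x)\theta$ be the polynomial field with coefficient vector $\Lambda\theta$. Put $\beta=2^{k+2}\Lambda$, and increase $\kappa$ if necessary so that $\kappa\ge4\beta$.

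For complex $z$ with $|z|\le2$, the squared moduli of the monomials of degree at most $k$ sum to at most $\sum_{i\le k}4^i$. Hence $\|E(z)\|\le\beta/2$. For $|\theta|\le2$, the field $\eta=E\theta$ is therefore bounded by $\beta$ on this complex ball. By Cauchy's estimate it is $2\beta$-Lipschitz on the ball $|z|\le\frac32$. So the hypotheses of Theorem 3 hold, and it remains to compute paths.

From any starting point in $B$, the equation $y'=\eta(y)$ has a holomorphic solution for $|s|<1/(2\beta)$, which moves by at most $\frac12$. Its $i$th Taylor coefficient, for $i\ge1$, has norm at most $\frac12(2\beta)^i$.

Let $\gamma$ be the truncation of this series at degree $d$, restricted to $0\le s\le1/(4\beta)$. Summing the series shows that

$$|\gamma|\le\tfrac32,\qquad|\gamma-y|\le2^{-d-1},\qquad|\gamma'-y'|\le\beta(d+2)2^{1-d}.$$

Thus some $d=O(L)$ gives

$$|\gamma'-\eta(\gamma)|\le\delta/2,\qquad|\gamma'|\le2\beta.\tag{5.2}$$

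The coefficients of $\gamma$ are found one degree at a time from $y'=\eta(y)$, using $(pd)^{O(1)}$ operations.

Start at $0$ and join such pieces, each beginning where the last one ends. Stop when time $Nh$ is covered or a piece ends outside $B$. This takes $O(\beta\log(4/\varepsilon))$ pieces. Set $x_j=\gamma(jh)$ where the joined curve is defined, and $x_j=\infty$ afterwards.

Since $2\beta h<\frac12$, each term with $j<N$ and $|x_j|\le\frac12$ has a finite successor. Average (5.2) over that step to get

$$|v_j-\eta(x_j)|\le\delta/2+4\beta^2h\le\delta.$$

This is (5.1). Each term that a search needs is obtained by evaluating one piece. □

Only the defect (5.2) matters in this proof. The computed curve need not remain close to any one exact solution. By 5) of § 2, the corollary covers $\kappa$-regular functions that are convex under an unknown polynomial scaling with a polynomial inverse, given bounds on the degree and coefficients of the Euler field.

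For matrix collinear scalings, homogeneous coordinates remove the factor $\Lambda$ from the operation count.

**COROLLARY 3.** *Let $f$ be a $\kappa$-regular function on the causal $a\times b$ matrices, convex under (2.4) for an unknown causal $P$ with $\|P\|\,\|P^{-1}\|\le\kappa$. Suppose that it has a minimizer $x_*$ with $|T(x_*)|\le\kappa$. Set $L=\log((a+b)\kappa/\varepsilon)$. Then an $\varepsilon$-minimizer can be found with $O((a+b)^2L)$ gradients, $O((a+b)^2L^2)$ function values, and $((a+b)L)^{O(1)}$ operations.*

*Proof.* By (2.6), $f$ has a descent field $\xi_M$ with $M$ causal and $|M|\le\Lambda=\kappa(\sqrt a+\kappa)$. On $B$, any field (2.5) is bounded by $2|M|$ and is $3|M|$-Lipschitz. Let $\theta$ range over the causal matrices of order $a+b$, set $E(x)\theta=\xi_{\Lambda\theta}(x)$, and replace $\kappa$ by $8\Lambda$. Theorem 3 then applies with $p\le(a+b)^2$.

For a proposal with $|\theta|\le2$, write $M=\Lambda\theta$, so that $|M|\le\kappa/4$. Define

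$$\binom{Y_j}{Z_j}=(I+hM)^j\binom0I,\qquad x_j=Y_jZ_j^{-1},$$

with $x_j=\infty$ if $Z_j$ is singular. The finite terms are causal. Repeated squaring computes any one term with $O(L)$ matrix products and one inversion.

Suppose $|x_j|\le\frac12$, and put $W=M_{21}x_j+M_{22}$. Then $\|W\|\le\kappa/2$, so $Z_{j+1}=(I+hW)Z_j$ is invertible. Also $Y_{j+1}=(x_j+h(M_{11}x_j+M_{12}))Z_j$. Hence

$$v_j=\frac{x_{j+1}-x_j}{h}=\xi_M(x_j)(I+hW)^{-1}.$$

It follows that $|v_j-\xi_M(x_j)|\le\frac12\kappa\cdot h\kappa\le\delta$, which is (5.1). □

For full square matrices $(a+b)^2=4n$, so the number of gradients is $O(nL)$, as in cutting plane methods for convex functions.

Scalings of this kind occur in control. Let $x$ be a causal feedback gain for a strictly causal linear plant $G$ over a finite horizon. The closed loop response is affine in $x(I-Gx)^{-1}$; see [14]. Thus every convex cost of that response is convex under a map (2.4). Under the stated bounds, Corollary 3 minimizes such a cost without knowledge of $G$. The distortion may grow exponentially with the horizon, but only its logarithm enters the counts.

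## 6. A lower bound

The next theorem shows that the product $np$ in Corollary 1 cannot be avoided. Its scalings hide the minimizer at the end of a thin tube with $\lfloor p/2\rfloor$ bends. Each bend is concealed until one of $n-2$ possibilities has been guessed.

**THEOREM 4.** *There is an absolute constant $C$ with the following property. For all $n\ge3$ and $p\ge2$, there are a $p$-parameter family of scalings with constant $\kappa\le(np)^C$, a convex function $F$, and an $\varepsilon\ge(np)^{-C}$ such that each randomized algorithm making at most*

$$\tfrac18(n-2)\lfloor p/2\rfloor$$

*function and gradient evaluations fails, with probability greater than $\frac12$, to evaluate an $\varepsilon$-minimizer of some $f=F\circ T_\theta$ belonging to the family.*

*Proof.* Set

$$m=n-2,\qquad s=\lfloor p/2\rfloor,\qquad\ell=3s+3,\qquad\rho=1/(100\ell m).$$

Write points as $(t,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^m$. The problem is normalized after it has been constructed.

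*The scalings.* Fix a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$.

Choose a smooth $\psi$ with first and second derivatives $O(\ell)$ such that

$$\psi(t)\le t,\qquad\psi(\ell)=0,\qquad\psi'\ge\frac1{2\ell+1},\qquad\psi(t)=t\ \text{ outside }[-1,\ell+1].$$

To obtain it, take the continuous function which equals $(t-\ell)/(2\ell+1)$ on $[-\frac12,\ell+\frac14]$, equals $t$ outside $[-\frac12,\ell+\frac12]$, and is affine on the remaining interval. Convolve it with an even smooth probability density supported in $[-\frac18,\frac18]$.

Given $a_1,\dots,a_s\in[0,1]$ and $i_1,\dots,i_s\in\{1,\dots,m\}$, put $a_0=0$ and

$$c(t)=\sum_{j=1}^s(a_j-a_{j-1})\,\sigma(t-3j-1),\qquad\beta_j(t)=\sigma(t-3j)\,\sigma(3j+3-t).$$

Call $[3j,3j+3)$ *stage* $j$. The function $\beta_j$ and its derivative vanish outside this stage. On $[3j+1,3j+2]$ we have $\beta_j=1$, and there $c$ passes from $a_{j-1}$ to $a_j$. Elsewhere $c$ is locally constant.

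Define a map of the plane by

$$V(t,y)=(\tau,\;d+c(\tau)),\qquad d=y-c(t),\qquad\tau=t+\chi(d/\rho)(\psi(t)-t).$$

It is the composition of the shear $(t,y)\mapsto(t,d)$, the map $(t,d)\mapsto(\tau,d)$, and the inverse shear. For fixed $d$, $\partial\tau/\partial t\ge1/(2\ell+1)$, so $V$ is a diffeomorphism. Also $\tau\le t$.

The map $V$ is the identity outside the *tube*

$$-1\le t\le\ell+1,\qquad|y-c(t)|\le\rho,$$

and maps the tube onto itself. Every point of the tube has squared norm at most $(\ell+2)^2$.

Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$, and put $\alpha=2(m+1)(\ell+2)^2$. Define

$$T(t,y,z)=\Big(V(t,y),\;z-\sum_j\beta_j(t)e_{i_j}\Big),$$

$$F(u,z)=\max\Big\{|u|^2,\ \alpha z_1,\dots,\alpha z_m,\ -\alpha\sum_iz_i\Big\}.$$

Thus $f=F\circ T$ is a maximum of $m+2$ smooth pieces. Let $g$ be the gradient of the first piece that attains the maximum.

The minimum of $f$ is $0$, attained at $(\ell,a_s,0)$. If $f\le\rho^2/4$, then $|\tau|\le\rho/2$. This gives, in turn, $c(\tau)=0$, $|d|\le\rho/2$, $\tau=\psi(t)$, and $|t-\ell|<1$. Hence

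$$f(t,y,z)\le\rho^2/4\quad\text{implies}\quad t>3s+2\ \text{ and }\ |y-c(t)|\le\rho.\tag{6.1}$$

*Normalization.* To get a family with real parameters, replace $e_{i_j}$ by $e(b_j)$, $b_j\in[0,1]$, where $e$ is piecewise affine with $e(0)=e_1$ and $e(i/m)=e_i$. The parameters are the $a_j$ and $b_j$, with one unused parameter if $p$ is odd.

Start at $(-2,0,0)$, where $f=4$. In the initial level set, $(t,y)$ lies in the tube or in the disk of radius $2$. There the last $m$ components of $T$ have absolute value at most $4m/\alpha\le1$. So this level set lies within a distance $R/2$ of the starting point, for some $R=(np)^{O(1)}$ independent of the parameters.

The map $T$ is the composition of four maps: the three that make up $V$, and a shear in $z$. On balls of polynomial radius, their first two derivatives and inverse Jacobians are bounded by polynomials in $\ell$, $m$ and $1/\rho$. So are the Lipschitz constants, in the parameters, of these maps and their Jacobians. The same is therefore true of $T$. The subgradients of $F$ are likewise polynomially bounded.

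Translate the starting point to $0$, divide lengths by $R$, divide $F$ by $4$, and restrict to $B$. This gives a family with $\kappa\le(np)^C$. Take $\varepsilon=\rho^2/16$. The rest of the proof uses the original units.

*What an evaluation reveals.* Choose all $a_j$ and $i_j$ independently and uniformly. Give the algorithm the following additional information.

When it evaluates $(t,y,z)$ with $t$ in stage $j$, let $i$ be the least index maximizing $z_i$, and tell it whether $i=i_j$. Call stage $j$ *open* once such a test has succeeded. After the test, if any, let $r$ be the largest integer for which stages $1,\dots,r$ are all open, and tell the algorithm $a_1,\dots,a_r$. Call the evaluation *lucky* iff

$$r<s,\qquad t\ge3r+5,\qquad|y-c(t)|\le\rho.$$

The answer to an evaluation that is not lucky is determined by the point and the additional information given so far.

To see this, first consider the last $m+1$ pieces. Their values and gradients are known if $t$ lies in an open stage or in no stage. If $t$ lies in a stage $j$ that is not open, then $i\ne i_j$. The first largest of the $m$ coordinate pieces is then the $i$th. Its value is $\alpha z_i$, and its gradient is $\alpha(0,0,e_i)$. The last piece is $\alpha(\beta_j(t)-\sum_kz_k)$, which is also known.

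For the remaining piece $|V|^2$ there are three cases.

(i) Suppose $r=s$ or $t\le3r+4$. Then $c$ and $c'$ are known on $(-\infty,t]$. Since $\tau\le t$, the value and gradient of $|V|^2$ are known.

(ii) Suppose $r<s$ and $3r+4<t<3r+5$. Then $\beta_{r+1}(t)=1$ and stage $r+1$ is not open. The maximum of the last $m+1$ pieces is at least

$$\alpha\max\{z_i,\,1-mz_i\}\ge\frac{\alpha}{m+1}>(\ell+2)^2.$$

If $(t,y)$ is in the tube, this exceeds both $|V(t,y)|^2$ and $|(t,y)|^2$. Otherwise $V$ is the identity near $(t,y)$. In either event the answer is unchanged when $V$ is replaced by the identity.

(iii) Suppose $r<s$ and $t\ge3r+5$. Since the evaluation is not lucky, $V$ is the identity near $(t,y)$.

*Probabilities.* Fix the algorithm's random choices, and let it make $N_0=\lfloor sm/8\rfloor$ evaluations. Consider the simulated run in which every answer is computed by the rules just given, using the identity for $V$ in cases (ii) and (iii). It chooses the same points as the true run, up to and including the first lucky one.

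Fix the $i_j$. For each $r$, the event that a given evaluation of the simulated run has that value of $r$ depends only on $a_1,\dots,a_r$. On this event, so does the point evaluated. For $t\ge3r+5$, the number $c(t)$ is a convex combination of at most two of $a_{r+1},\dots,a_s$. One coefficient is at least $\frac12$, so its conditional density is at most $2$. Each evaluation is therefore lucky with probability at most $4\rho$. The probability that any is lucky is at most $4\rho N_0<1/600$.

Now fix the $a_j$. The simulated run is determined by the set of evaluation numbers at which a new stage opens. If all $s$ stages open, this set determines $(i_1,\dots,i_s)$. The probability that they all open is therefore at most

$$\binom{N_0}{s}m^{-s}\le\Big(\frac{eN_0}{sm}\Big)^s\le\frac e8 .$$

By (6.1), an evaluation at an $\varepsilon$-minimizer either is lucky or has $r=s$. So the probability of success is less than $e/8+1/600<\frac12$. Average over the algorithm's random choices to find one member of the family for which this bound holds. □

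Taking $n=3$ and $p$ large shows that some restriction on the scalings is necessary. For arbitrary smooth scalings, the number of evaluations cannot be bounded by a polynomial in $n$ and $\log(\kappa/\varepsilon)$.

## 7. Summary and conclusions

Theorem 1 turns any path that fails to reach an $\varepsilon$-minimizer into a linear inequality on the value of each $\kappa$-Lipschitz descent field at one point. Theorem 2 combines these inequalities for arbitrary candidates. With Theorem 4, it determines the worst-case cost of a $p$-parameter family of scalings as $np$ evaluations, to within logarithmic factors, for $p\ge n\ge3$. Theorem 3 saves the factor $n$ when the descent fields form a linear space. Its corollaries give polynomial operation counts for polynomial fields of fixed degree and polynomial size, and for matrix collinear scalings.

Several matters are left open. Algorithm 2 enumerates a net and follows long paths, so it is a result about evaluations only. The operation counts of § 5 are not bit complexity bounds; in particular, the repeated squaring in Corollary 3 can produce very large numbers. Noise and active constraints are not treated, and the bounds of §§ 4 and 6 do not match when $p$ is much smaller than $n$.

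Davidon [3] proved finite termination on conic functions, and Sorensen [16] proved local superlinear convergence for a collinear scaling algorithm. Jacobson and Oksman [8] minimize homogeneous functions by treating Euler's identity as a linear equation for the unknown minimizer. Algorithm 3 can be viewed as replacing that equation by an inequality, and its radial field by any linear space of fields.

Convexity under an unknown scaling is now usually called hidden convexity. Fatkhullin, He and Hu [5] and Fatkhullin, He, Lan and Wolf [6] obtain bounds of order $\varepsilon^{-1}$ for smooth problems and $\varepsilon^{-3}$ for nonsmooth ones, up to logarithms, with polynomial dependence on the distortion. Their bounds need no parametric family, do not depend on the dimension, and allow constraints; those of [5] also allow noise. The present bounds trade that generality for logarithmic dependence on both accuracy and distortion.

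Logarithmic dependence on accuracy was known when the geometry is given. Lee and Valiant [10] obtained polylogarithmic bounds for star-convex functions. Rusciano [15] used centerpoints for geodesically convex functions on a known Hadamard manifold. Zhang et al. [18] solve variational inequalities in expectation against affine self-maps of a convex set. In substance, this covers affine descent fields whose flows preserve a known convex domain. Their method, like the regret algorithms of [7], uses fixed points of the candidate maps. Here function values along a path take the place of fixed points, which is what permits nonlinear fields and dispenses with an invariant domain.

Several other ingredients are borrowed. Removing a fixed fraction of the candidates is the halving principle of learning theory [11]. It has given polynomial query bounds for succinctly described search problems [9] and for contraction maps [2]. In [9] the whole problem has a short description, whereas here only a descent field does and $F$ is arbitrary. Bisection along a segment, to find a useful subgradient of a weakly convex function, appears in [4]. The lower bound combines a hidden path, in the spirit of Aldous [1], with a maximum of coordinates, as used by Nemirovsky and Yudin [12].

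## REFERENCES

[1] D. Aldous, *Minimization algorithms and random walk on the d-cube*, Ann. Probab., 11 (1983), pp. 403–413.

[2] X. Chen, Y. Li and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, Proc. 56th ACM Symposium on Theory of Computing, 2024.

[3] W. C. Davidon, *Conic approximations and collinear scalings for optimizers*, SIAM J. Numer. Anal., 17 (1980), pp. 268–281.

[4] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye, *A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions*, Advances in Neural Information Processing Systems, 35 (2022).

[5] I. Fatkhullin, N. He and Y. Hu, *Stochastic optimization under hidden convexity*, arXiv:2401.00108.

[6] I. Fatkhullin, N. He, G. Lan and F. Wolf, *Global solutions to non-convex functional constrained problems with hidden convexity*, arXiv:2511.10626.

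[7] G. Gordon, A. Greenwald and C. Marks, *No-regret learning in convex games*, Proc. 25th International Conference on Machine Learning, 2008.

[8] D. Jacobson and W. Oksman, *An algorithm that minimizes homogeneous functions of N variables in N+2 iterations and rapidly minimizes general functions*, J. Math. Anal. Appl., 38 (1972).

[9] I. Komargodski, M. Naor and E. Yogev, *White-box vs. black-box complexity of search problems: Ramsey and graph property testing*, J. ACM, 66 (2019).

[10] J. C. H. Lee and P. Valiant, *Optimizing star-convex functions*, Proc. 57th IEEE Symposium on Foundations of Computer Science, 2016; arXiv:1511.04466.

[11] N. Littlestone, *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Machine Learning, 2 (1988), pp. 285–318.

[12] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

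[13] R. Rado, *A theorem on general measure*, J. London Math. Soc., 21 (1946), pp. 291–300.

[14] M. Rotkowitz and S. Lall, *A characterization of convex problems in decentralized control*, IEEE Trans. Automat. Control, 51 (2006), pp. 274–286.

[15] A. Rusciano, *A Riemannian corollary of Helly's theorem*, arXiv:1804.10738.

[16] D. Sorensen, *The Q-superlinear convergence of a collinear scaling algorithm for unconstrained optimization*, SIAM J. Numer. Anal., 17 (1980), pp. 84–114.

[17] P. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Math. Programming, 73 (1996), pp. 291–341.

[18] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm, *Expected variational inequalities*, Proc. 42nd International Conference on Machine Learning, 2025.
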